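# Data-driven newsvendor networks: optimal sample size and the limits of Wasserstein ambiguity sets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study how many demand observations are needed to plan capacities in a bipartite newsvendor network with $n\ge2$ resources, unit capacity costs in $[1,2]$, and a common shortage penalty $b\ge2$. Regret is measured relative to the optimal expected total cost. Given $N$ independent observations, with $N$ at least of order $b\log n$, a multiplicative update rule has expected regret $O(\sqrt{b\log n/N})$ for every demand distribution with a finite nonzero mean. No method has a better worst-case order.

Wasserstein distributionally robust optimization can need far more data. For each $\delta\in(0,1/2)$, all large $n$, and a penalty polylogarithmic in $n$, we construct an instance on which every robust solution costs at least twice the optimum. This holds for each $N\le n^{1/2-\delta}$ with probability at least $1-9e^{-N/32}$, simultaneously for all radii, all orders $p\in[1,\infty)$, and all weighted $\ell_p$ ground norms. For sample average approximation, the range extends to $N\le n^{1-\delta}$. The constructions use locally decodable codes. Conversely, when the penalty, the accuracy, and the number of resources per product are fixed, a failure of sample average approximation yields such a code.

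**KEYWORDS** Newsvendor network; distributionally robust optimization; Wasserstein distance; sample complexity; locally decodable codes

## 1. Introduction

In a newsvendor network, a firm buys capacities of several resources before demand is known and allocates them to products afterwards. The model underlies the study of flexible manufacturing and inventory pooling (Fine & Freund, 1990; Jordan & Graves, 1995; Van Mieghem & Rudi, 2002). A firm may have many more resources than past observations of demand. It therefore matters how the amount of data needed grows with the network, and whether the standard data-driven methods use that data well.

For a single product, these questions are well understood. Sample average approximation (SAA) has distribution-free guarantees, and matching lower bounds are known (Levi et al., 2007; Cheung & Simchi-Levi, 2019; Besbes & Mouchtaki, 2023). Distributionally robust optimization over a Wasserstein ball is a leading proposal for improving on SAA when data are scarce (Esfahani & Kuhn, 2018; Gao & Kleywegt, 2023). Lee et al. (2021) solved its newsvendor version for every order $p$. Under their assumptions, the robust order is the SAA order plus a safety stock that does not depend on the data. They reported better out-of-sample costs than those of $\phi$-divergence models and proposed multi-item extensions. Reformulations of general two-stage models were given by Hanasusanto and Kuhn (2018) and Xie (2020).

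The statistical picture for networks is less clear. The standard sample bounds for SAA in two-stage problems grow at least linearly with the number of first-stage variables (Charikar et al., 2005; Swamy & Shmoys, 2012). Mirror descent has an additive error bound with logarithmic dependence on the dimension when the decision lies in a known simplex (Nemirovski et al., 2009). For general convex losses, this gap is real: empirical minimizers can overfit where other methods succeed (Shalev-Shwartz et al., 2010; Feldman, 2016), even when the minimizer is unique and the dimension is linear in the sample size (Burla & Livni, 2026). Those examples are free to design the loss function. In a newsvendor network the loss is the value of a maximum flow problem, and we know of no earlier result showing that this loss, or its Wasserstein counterpart, has a comparable gap.

We obtain three results.

- **Optimal sample size.** For capacity costs in $[1,2]$, order $b\log n/\varepsilon^2$ observations are sufficient, and for small $\varepsilon$ necessary, for expected relative regret $\varepsilon$ (Theorems 3.1 and 3.2). The logarithm is familiar from mirror descent. Our bound is in addition linear in $b$ and needs no bound on demand or on the optimal capacities.
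- **Failure of the standard methods.** With a polylogarithmic penalty, SAA, $\phi$-divergence models on the observed demands, and Wasserstein models with weighted $\ell_p$ ground norms can need polynomially many observations, although polylogarithmically many suffice. Choosing the radius, order, and weights with knowledge of the true distribution does not help. With any fixed penalty $b\ge8$, they can need more than any power of $\log n$ to reach a small constant regret (Theorem 4.6).
- **A converse.** When the penalty, the accuracy, and the number of resources per product are fixed, a failure of SAA with $N$ observations yields a constant-query locally decodable code that stores $\Omega(N)$ bits in $O(n)$ bits (Theorem 5.3). In particular, a sublinear sample then suffices for SAA.

Two earlier ideas guide the last two results. Burla and Livni (2026) let one part of the decision record the sample and force another part to be a codeword. Briët et al. (2019) related slow uniform convergence of smooth functions on the Boolean cube to locally decodable codes. We realize the first mechanism with bipartite flows, and we show that the second connection applies to the flow loss.

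Section 2 presents the model and reduces the Wasserstein problem to SAA with shifted demands. Section 3 determines the optimal sample size. Section 4 constructs the hard networks, Section 5 proves the converse, and Section 6 concludes.

## 2. Distributionally robust optimization for newsvendor networks

We first define the cost and the data-driven models. Throughout, $\|\cdot\|$ is the $\ell_1$ norm, and $\xi(J)=\sum_{v\in J}\xi_v$.

**Definition 2.1.** (Newsvendor network). A network has a set $U$ of $n$ resources and a finite nonempty set $P$ of products. Product $v$ can be served by the resources in a nonempty set $U(v)\subseteq U$. A unit of resource $u$ costs $c_u\ge1$, and a unit of unmet demand costs $b\ge2$.

Given capacities $x\in\mathbb R_+^U$ and demand $\xi\in\Xi=\mathbb R_+^P$, let $F(x,\xi)$ be the largest total demand that can be served. Write $U(J)=\bigcup_{v\in J}U(v)$. By the max-flow min-cut theorem, the shortage is

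$$S(x,\xi):=\|\xi\|-F(x,\xi)=\max_{J\subseteq P}\{\xi(J)-x(U(J))\}.\tag{1}$$

The total cost is $\Psi(x,\xi)=c^\top x+bS(x,\xi)$, and it satisfies

$$\Psi(x,\xi)\ge\|x\|+b(\|\xi\|-\|x\|)^+\ge\|\xi\|.\tag{2}$$

With one resource and one product, $\Psi$ is the classical cost with overage cost $c$ and underage cost $b-c$, plus the term $c\xi$.

Let $\mu$ be a demand distribution with $0<\mathbb E_\mu\|\xi\|<\infty$. Put $C(x)=\mathbb E_\mu\Psi(x,\xi)$, and let $x^*$ attain its minimum $C^*$. The *relative regret* of $x$ is $C(x)/C^*-1$. By (2), buying nothing has relative regret at most $b-1$.

The decision maker knows the network and sees independent observations $\hat\xi^1,\ldots,\hat\xi^N$ from $\mu$. Their empirical distribution is $\nu$.

**Definition 2.2.** (Data-driven models). Each model solves $\min_{x\ge0}\sup_{\mu'\in\mathcal M}\mathbb E_{\mu'}\Psi(x,\xi)$.

- In a *Wasserstein model*, $\mathcal M$ is the set of distributions on $\Xi$ within Wasserstein distance $\theta\ge0$ of $\nu$. The order is $p\in[1,\infty)$, and the ground metric is given by $d(\xi,\zeta)^p=\sum_vw_v|\xi_v-\zeta_v|^p$ with weights $w_v>0$.
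- In a *reweighting model*, $\mathcal M$ contains $\nu$ and consists of distributions supported on the observations.

Reweighting models include SAA, the $\phi$-divergence models on the empirical support (Ben-Tal et al., 2013), and minimization of the empirical Conditional Value-at-Risk.

**Theorem 2.3.** (Strong duality, Gao and Kleywegt (2023)). *For $\theta>0$, the worst-case cost of $x$ in a Wasserstein model equals*

$$\inf_{\lambda\ge0}\Big\{\lambda\theta^p+\frac1N\sum_{i=1}^N\sup_{\xi\in\Xi}\big[\Psi(x,\xi)-\lambda d(\xi,\hat\xi^i)^p\big]\Big\}.$$

The inner supremum can be evaluated by applying the calculation of Lee et al. (2021) to each product.

**Proposition 2.4.** *Every optimal solution of a Wasserstein model minimizes*

$$\hat C_s(x):=\frac1N\sum_{i=1}^N\Psi(x,\hat\xi^i+s)$$

*for some $s\in\mathbb R_+^P$. If $p=1$ or $\theta=0$, one can take $s=0$.*

*Proof.* The case $\theta=0$ is immediate, so let $\theta>0$. Insert (1) into the inner supremum and exchange it with the maximum over $J$. For fixed $J$, the supremum separates over products. A product outside $J$ is not moved, and a product in $J$ contributes $\sup_{t\ge0}(bt-\lambda w_vt^p)$.

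If $p=1$, the result is $\Psi(x,\hat\xi^i)$ when $\lambda\ge b/\min_vw_v$, and is infinite otherwise. The objective is then $\hat C_0$ plus a constant.

If $p>1$, the contribution is infinite for $\lambda=0$. For $\lambda>0$ it is $bs_v(\lambda)$, where

$$s_v(\lambda)=\frac{p-1}{p}\Big(\frac{b}{\lambda pw_v}\Big)^{\frac1{p-1}}.$$

The worst-case cost is therefore $\inf_{\lambda>0}\{\lambda\theta^p+\hat C_{s(\lambda)}(x)\}$. The expression in braces is continuous and tends to infinity as $\lambda\to0$ or $\lambda\to\infty$, so the infimum is attained. An optimal $x$ and its minimizing $\lambda$ are jointly optimal. Hence $x$ minimizes $\hat C_{s(\lambda)}$. □

## 3. Optimal sample size

This section provides the benchmark against which the models will be compared.

### 3.1. A multiplicative update rule

Let $\bar c=\max_uc_u$ and $\Lambda=\ln(22\bar cn)$, and suppose that $N\ge4b\Lambda$. Set

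$$B=\lceil b\rceil,\qquad G=\Big\lfloor\frac N{2B}\Big\rfloor,\qquad T=N-GB,\qquad\eta=\sqrt{\frac{\Lambda}{bN}}.$$

Then $GB\ge N/4$, $T\ge N/2$, and $\eta b\le1/2$.

The first $GB$ observations fix a scale. Divide them into $G$ groups of size $B$, take the largest total demand in each group, and let $\rho$ be the average of these $G$ numbers. Start from $x^1_u=\rho/(nc_u)$.

Denote the remaining observations by $\xi^1,\ldots,\xi^T$. At step $t$, find a set $J_t$ attaining the maximum in (1) for $(x^t,\xi^t)$, and set

$$g_u^t=1-\frac b{c_u}\mathbf 1\{u\in U(J_t)\},\qquad x_u^{t+1}=x_u^t(1-\eta g_u^t).$$

The output is $\bar x=\frac1T\sum_{t=1}^Tx^t$. Each step needs one minimum cut. The update is an unnormalized form of the rule of Cesa-Bianchi et al. (2007).

**Theorem 3.1.** *For every network, every $\mu$ with a finite nonzero mean, and every $N\ge4b\Lambda$,*

$$\mathbb E\,C(\bar x)\le\Big(1+9\sqrt{b\Lambda/N}\Big)C^*.$$

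*Proof.* First, we control the scale. A group maximum is at most $\|x^*\|$ plus the sum of $(\|\xi\|-\|x^*\|)^+$ over the group. By (2), $\mathbb E\rho\le2C^*$.

Let $r$ be the largest total demand among the first $GB$ observations, and put $x_u^\circ=\min\{x_u^*,r\}$. This truncation leaves the shortage unchanged when $\|\xi\|\le r$, and otherwise raises it by at most $\|x^*\|\le C^*$. A new total demand exceeds $r$ with probability at most $1/(GB+1)$. Thus

$$\mathbb E\,C(x^\circ)-C^*\le\frac{4b}NC^*\le\sqrt{b\Lambda/N}\,C^*.\tag{3}$$

Let $M=\max_ux_u^*$. Reducing a largest coordinate by $t\in(0,M]$ saves at least $t$ and increases the expected penalty by at most $bt\,\mathbb P(\|\xi\|>M-t)$. Optimality gives $\mathbb P(\|\xi\|\ge M)\ge1/b$, which also holds if $M=0$.

The number $Z$ of groups whose maximum is at least $M$ is therefore binomial with success probability at least $1/2$. Put $R=G/\max\{Z,1\}\ge1$. Then

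$$x_u^\circ\le\min\{M,r\}\le R\rho,\qquad \mathbb ER\le2G\,\mathbb E\frac1{Z+1}\le4.\tag{4}$$

Second, we analyze one coordinate and omit its index. Write $z^t=c_ux_u^t$, $z^\circ=c_ux_u^\circ$, and $a=z^\circ/(1-\eta b)\le2z^\circ$. Since $1-g^t\in[0,b]$, we have $(g^t)^2\le b(2-g^t)$.

Suppose that $z^\circ>0$, so that $z^1>0$. The inequality $\ln(1-y)\ge-y-y^2$ for $|y|\le1/2$ gives

$$\ln z^{T+1}\ge\ln z^1-\eta(1-\eta b)\sum_tg^t-2\eta^2bT.$$

We also have $\eta\sum_tg^tz^t=z^1-z^{T+1}$ and $z^{T+1}\ge a\ln(z^{T+1}/a)$. Combining these facts yields

$$\sum_tg^t(z^t-z^\circ)\le\frac{z^1+a\ln(a/z^1)}\eta+2a\eta bT.\tag{5}$$

If $z^\circ=0$, then (5) holds with the terms containing $a$ omitted.

Third, we sum over resources. By (4), $a/z^1\le2\bar cnR$. The numbers $a$ sum to at most $2C^*$, and the numbers $z^1$ sum to $\rho$. The vector $(c_ug_u^t)_u$ is a subgradient of $\Psi(\cdot,\xi^t)$ at $x^t$, and $\xi^t$ is independent of $(x^t,x^\circ)$. Jensen's inequality now gives

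$$\mathbb E[C(\bar x)-C(x^\circ)]\le C^*\Big(\frac{2+2\ln(8\bar cn)}{\eta T}+4\eta b\Big)\le8\sqrt{b\Lambda/N}\,C^*.$$

Adding (3) completes the proof. □

### 3.2. A lower bound for all methods

**Theorem 3.2.** *Let $n\ge2$, $b\ge2$, and $k=\lfloor\log_2n\rfloor$. There is a network with $n$ resources of unit cost on which every method using $N$ observations has, for some $\mu$, expected relative regret at least $\frac1{16}\min\{1,\sqrt{bk/N}\}$.*

*Proof.* We use Assouad's argument. The products are the pairs $(j,\alpha)$ with $j\le k$ and $\alpha\in\{0,1\}$. Resource $u\in\{0,1\}^k$ serves the products $(j,u_j)$. Any remaining resources serve nothing.

Let $\varepsilon=\frac14\min\{1,\sqrt{bk/N}\}$. For $\sigma\in\{0,1\}^k$, the distribution $\mu_\sigma$ places a single unit of demand at $(j,\alpha)$ with probability $(1+\varepsilon)/(bk)$ if $\alpha=\sigma_j$, and with probability $(1-\varepsilon)/(bk)$ otherwise. With the remaining probability there is no demand.

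Write $X_{j\alpha}$ for the total capacity that can serve $(j,\alpha)$. Since $\|x\|\ge X_{j0}+X_{j1}$ for each $j$,

$$C(x)\ge\frac1k\sum_{j,\alpha}\big[X_{j\alpha}+(1\pm\varepsilon)(1-X_{j\alpha})^+\big]\ge2-\varepsilon+\frac\varepsilon k\sum_j\sum_\alpha\big|X_{j\alpha}-\mathbf 1\{\alpha=\sigma_j\}\big|.$$

One unit of resource $\sigma$ has cost $2-\varepsilon$, so $C^*=2-\varepsilon$.

Suppose that $\sigma$ and $\sigma'$ differ only in coordinate $j$. The relative entropy between their samples is at most $8N\varepsilon^2/(bk)\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. For every $x$, the $j$th regret terms under $\sigma$ and $\sigma'$ sum to at least $2\varepsilon/k$. Their respective expectations therefore sum to at least $\varepsilon/k$.

Averaging over $\sigma$ and summing over $j$ gives expected regret at least $\varepsilon/2$. Division by $C^*\le2$ proves the claim. □

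## 4. Out-of-sample performance of the robust models

We now build networks on which the robust solutions have a closed form. Some capacities record which demand scenarios were observed. The other capacities are forced to encode this record. Each unobserved scenario then detects its own absence from the record in many places, and each place produces a unit of shortage.

### 4.1. Construction of the network

Sums of bits are taken modulo 2.

**Definition 4.1.** (Decoding system). An *$(m,k,V)$-system* consists of bits $y_1,\ldots,y_V$ with two properties.

- The first $m$ bits are inputs. Every later bit is defined as the sum of at most two distinct earlier bits, and each bit is used in at most two definitions.
- For each $j\le m$ there is a family $\mathcal Z_j$ of $k\ge1$ disjoint subsets of $\{m+1,\ldots,V\}$ such that $\sum_{z\in Z}y_z=y_j$ for all $Z\in\mathcal Z_j$ and all inputs.

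Fix such a system. For each $z\le V$, create four *flexible resources* $[z,\alpha,\beta]$ with $\alpha,\beta\in\{0,1\}$. Each costs $3/2$, except that $[j,1,0]$ costs $3/2+\gamma$ for $j\le m$, where $\gamma=1/(2m)$.

We call $x$ *balanced* if $x_{[z,\alpha,\beta]}=\tau_{z\alpha}$ does not depend on $\beta$ and $\tau_{z0}+\tau_{z1}=1$ for all $z$. A balanced vector *stores* the value $\alpha$ at $z$ if $\tau_{z\alpha}=1$. Write $x_{\rm f}(J)$ for the total capacity of the flexible resources in $U(J)$.

A *check* is an equation $y_{z_1}+\cdots+y_{z_\ell}=t$ with $z_1<\cdots<z_\ell$. Its *gadget* consists of $2\ell$ new products:

$$(0,0),\qquad(i,\beta)\ \text{ for }1\le i<\ell,\ \beta\in\{0,1\},\qquad(\ell,1+t).$$

Resource $[z_i,\alpha,\beta]$ can serve $(i-1,\beta)$ and $(i,\beta+\alpha)$ whenever these are products. This is a matching version of the flow formulation of parity (Carr & Konjevod, 2005).

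**Lemma 4.2.** *Let $x$ be balanced.*

*(a) If $x$ stores values satisfying the check, the flexible resources of these bits can serve one unit of every product in the gadget.*

*(b) Suppose that $x$ stores values at $z_1,\ldots,z_{\ell-1}$, and let $\alpha$ be the value of the last bit that would satisfy the check. Then some set $J$ of products in the gadget satisfies $|J|-x_{\rm f}(J)=1-\tau_{z_\ell\alpha}$.*

*Proof.* Regard $[z_i,\alpha,\beta]$ as an edge from $(i-1,\beta)$ to $(i,\beta+\alpha)$. In (a), the edges of capacity one form two disjoint paths of length $\ell$, from $(0,0)$ to $(\ell,t)$ and from $(0,1)$ to $(\ell,1+t)$. On each path, every vertex except one endpoint is a product. These products can be matched to the edges of the path.

In (b), follow the path from $(0,0)$ to its vertex $(\ell-1,\beta)$, so that $\alpha=t+\beta$. Let $J$ consist of these $\ell$ vertices and $(\ell,1+t)$. The path edges have total capacity $\ell-1$, and the two edges leaving $(\ell-1,\beta)$ have total capacity one. The only other adjacent edge that can have positive capacity is $[z_\ell,\alpha,1+\beta]$. Thus $|J|=\ell+1$ and $x_{\rm f}(J)=\ell+\tau_{z_\ell\alpha}$. □

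The distribution $\mu$ has three kinds of scenarios. Each scenario has its own products. When it occurs, these have demand one and all others have demand zero.

1. There are two *pairing scenarios* $e\in\{0,1\}$, each of probability $1/4$. For every $(z,\beta)$, scenario $e$ has a product served by $[z,0,\beta]$ and $[z,1,\beta+e]$.
2. There are seven *circuit scenarios*, each of probability $1/28$. The definition of a bit is a check on at most three bits, and it shares a bit with at most six other definitions. Divide these checks into seven classes, each consisting of disjoint checks. Each scenario contains the gadgets of one class.
3. There are $m$ *test scenarios*, each of probability $1/(4m)$. Test $j$ contains a product $v_j$ served by $[j,1,0]$, and the gadgets of the checks $\sum_{z\in Z}y_z=1$ for $Z\in\mathcal Z_j$.

Finally, give every product a *dedicated resource* of cost one that serves only that product.

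There are at most $4V+6V+m+2mV\le13V^2$ products and at most $17V^2$ resources. All costs lie in $[1,2]$, and each product has at most five resources.

### 4.2. Closed-form solution

For $A\subseteq\{1,\ldots,m\}$, evaluate the system on the inputs $y_j=\mathbf 1\{j\in A\}$. Let $x^{A,s}$ store the resulting bits and give the dedicated resource of each product $v$ capacity $s_v$.

By Lemma 4.2(a), $x^{A,s}$ has no shortage in the pairing scenarios, the circuit scenarios, or the tests $j\in A$, even after $s$ is added to demand. Its capacity cost is

$$c^\top x^{A,s}=3V+\gamma|A|+\|s\|.\tag{6}$$

Call a sample *regular* if each pairing scenario has frequency at least $1/8$ and each circuit scenario occurs. By Hoeffding's inequality, a sample fails to be regular with probability at most $2e^{-N/32}+7e^{-N/28}\le9e^{-N/32}$.

**Proposition 4.3.** *Let $b\ge8$ and $N\le m$. Suppose that the sample is regular, and let $A$ be the set of observed tests. For every $s\ge0$, the unique minimizer of $\hat C_s$ is $x^{A,s}$.*

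*Proof.* First, we construct dual prices. Let $\nu_\omega$ be the frequency of scenario $\omega$ and $\xi^\omega$ its demand. For the two pairing scenarios and the tests in $A$, assign a price $\pi_v^\omega$ to every product $v$ as follows.

- In pairing scenario $e$, the price is $3/4$ on its own products, $1/4$ on those of the other pairing, $(1-\gamma)/2$ on $v_j$ for $j\in A$, and $1/2$ on all others.
- In test $j\in A$, the price is $\gamma$ on $v_j$ and zero elsewhere.

Every product satisfies $\sum_\omega\pi_v^\omega=1$. Moreover, $\pi_v^\omega<b\nu_\omega$, because $b\nu_\omega\ge1$ for a pairing and $b\nu_\omega\ge8/m$ for an observed test.

Let $\pi_u^\omega$ be the largest price among the products that resource $u$ can serve. Then $\sum_\omega\pi_u^\omega=c_u$, except for $u=[j,1,0]$ with $j\le m$ and $j\notin A$, where the sum is $c_u-\gamma$.

For any $x$, take a maximum flow for the demand $\xi^\omega+s$. Pricing served and unserved demand separately gives

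$$\sum_v\pi_v^\omega(\xi_v^\omega+s_v)\le\sum_u\pi_u^\omega x_u+b\nu_\omega S(x,\xi^\omega+s).\tag{7}$$

Summing (7) over the priced scenarios yields $\hat C_s(x)\ge3V+\gamma|A|+\|s\|$. By (6), $x^{A,s}$ attains this bound.

Second, let $x$ be any minimizer. All the inequalities just used must be equalities, which has three consequences.

(i) There is no shortage in any observed scenario, shifted by $s$.

(ii) $x_{[j,1,0]}=0$ for every input $j\notin A$.

(iii) In either pairing scenario, every resource is fully used, and flexible resources serve only the products of that pairing.

Every product $v$ lies outside at least one pairing. In that pairing its shifted demand is $s_v$, so (i) and (iii) force its dedicated capacity to equal $s_v$. Applying (i) and (iii) to the products inside the pairings gives

$$x_{[z,0,\beta]}+x_{[z,1,\beta+e]}=1\qquad\text{for all }z,\beta,e.$$

Hence $x$ is balanced.

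Third, we identify the stored values. The dedicated capacities cancel the shift in (1). Thus (i) says that $|J|\le x_{\rm f}(J)$ whenever $J$ consists of products of one observed scenario. Taking $J=\{v_j\}$ shows that $x$ stores one at each $j\in A$. By (ii), it stores zero at the other inputs.

Each later bit is the last bit of its defining check, and the gadget of that check is observed. Lemma 4.2(b) and induction on $z$ show that $x$ stores the defined value at every $z$. Therefore $x=x^{A,s}$. □

As in the single-product model, the robust solution is the SAA solution plus a safety stock. The radius has no effect on the flexible capacities, which are the source of the overfitting.

**Theorem 4.4.** *Let $8\le b\le4m$ and $N\le m/2$. If the sample is regular, every optimal solution of every Wasserstein or reweighting model has relative regret at least*

$$\frac{bk}{64V}.$$

*If the dedicated resources are deleted, the same holds for reweighting models and for Wasserstein models of order one.*

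*Proof.* By Propositions 2.4 and 4.3, every Wasserstein solution equals $x^{A,s}$ for some $s$.

The objective of a reweighting model is at least $\hat C_0$. It equals $\hat C_0$ at $x^{A,0}$, whose cost is the same in all observations. Hence $x^{A,0}$ is its unique solution.

For $j\notin A$, the stored bits violate all $k$ checks of test $j$. Take the union of the sets given by Lemma 4.2(b). By (1), the shortage in this test is at least $k-s(P_j)$, where $P_j$ is its set of products. The sets $P_j$ are disjoint, $b\le4m$, and $|A|\le m/2$. Thus

$$C(x^{A,s})\ge3V+\|s\|+\frac b{4m}\sum_{j\notin A}\big(k-s(P_j)\big)\ge3V+\frac{bk}8.$$

The vector $x^{\{1,\ldots,m\},0}$ has no shortage in any scenario, so $C^*\le3V+1/2\le4V$. The regret is at least $bk/8-1/2\ge bk/16$, which proves the bound.

When $s=0$, the proof of Proposition 4.3 remains valid with the dedicated resources omitted. This gives the last assertion. □

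### 4.3. Choice of the decoding system

We need systems in which both $m$ and $k/V$ are large. They come from two known families of locally decodable codes: low-degree extensions (Babai et al., 1991) and matching vector codes (Efremenko, 2012).

For the second family, we use the following case of a theorem of Grolmusz (2000). For some $c_0>0$ and all large $d$, there are at least $\exp(c_0(\ln d)^2/\ln\ln d)$ subsets of $\{1,\ldots,d\}$ whose sizes are divisible by 15 and whose pairwise intersections have sizes not divisible by 15.

**Lemma 4.5.** *Fix $\delta\in(0,1)$ and $K>0$. For all large $W$, there are systems with $V\le W$ satisfying, respectively,*

*(a) $m\ge W^{1-\delta}$ and $k/V\ge1/(20(\ln W)^{2/\delta})$;*

*(b) $m\ge(\ln W)^K$ and $k/V\ge1/2250$.*

*Proof.* Suppose that a linear code maps $m$ bits to $L$ bits using at most $\Gamma$ gates, each a sum of at most two earlier bits, where $\Gamma\ge L\ge m$. Suppose also that each input is the sum of the outputs in each of $k_0$ disjoint sets.

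Append $\lceil\Gamma/L\rceil$ copies of the output word. There are now at most $3\Gamma$ gates, and the copies provide $k\ge k_0\Gamma/L$ disjoint sets for each input. To limit the uses of a bit, follow it by a chain of copies, each feeding one original use and the next copy. This adds at most $6\Gamma$ gates. We obtain a system with

$$V\le10\Gamma,\qquad k/V\ge k_0/(10L).\tag{8}$$

(a) Choose a power of two $Q$ with $(\ln W)^{2/\delta}\le Q<2(\ln W)^{2/\delta}$. Let $d$ be the largest integer with $10Q^{d+3}\le W$. Choose $H\subset\mathbb F_Q$ of size $h=\lfloor Q/\ln W\rfloor$.

Index the inputs by $H^d$. They extend uniquely to a polynomial $g$ on $\mathbb F_Q^d$ of degree less than $h$ in each variable. For large $W$, its total degree is at most $d(h-1)<Q-1$. Since $\sum_{t\in\mathbb F_Q}t^i=0$ for $0\le i<Q-1$, the values of $g$ on every line sum to zero.

Fix a basis of $\mathbb F_Q$ over $\mathbb F_2$ containing 1, and output the coefficient of 1 in each value of $g$. Each input is the sum of the outputs at the other points of any line through it. These punctured lines are disjoint, so $L=Q^d$ and $k_0\ge Q^{d-1}$.

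The values of $g$ can be computed by extending one variable at a time. Each of the $d$ rounds computes at most $Q^d$ linear combinations of $h$ field elements. This takes at most $dh(\log_2Q)^2Q^d\le Q^{d+3}=:\Gamma$ gates.

Finally, $h\ge Q^{1-\delta/2}/2$, $Q^d=W^{1-o(1)}$, and $d=o(\ln W)$. Hence $m=h^d\ge W^{1-\delta/2-o(1)}$, and (8) proves (a).

(b) Let $d$ be the largest integer with $10\cdot225^d\le W$. Let $h_1,\ldots,h_m\in\mathbb Z_{15}^d$ be the incidence vectors of Grolmusz's sets. Since $d$ has order $\ln W$, the number $m$ eventually exceeds $(\ln W)^K$.

Choose $\omega\in\mathbb F_{16}$ of order 15 and a basis containing 1. For each $z\in\mathbb Z_{15}^d$, output the coefficient of 1 in $\sum_iy_i\omega^{\langle h_i,z\rangle}$. Here $L=15^d\ge m$, and $\Gamma=L^2$ gates suffice.

The subgroup $\{z:\langle h_j,z\rangle=0\}$ contains $h_j$ and has at least $L/15$ elements. It splits into at least $L/225$ cosets of the cyclic group generated by $h_j$. On each coset, the terms with $i\ne j$ sum to zero, because $\omega^{\langle h_i,h_j\rangle}\ne1$. The terms with $i=j$ sum to $y_j$, because the coset has odd size. Thus $k_0\ge L/225$, and (8) proves (b). □

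Call a network and a distribution *$(N_0,R)$-hard* for a family of models if, for each $N\le N_0$, with probability at least $1-9e^{-N/32}$, all optimal solutions of all models in the family have relative regret at least $R$.

**Theorem 4.6.** *In each case below, for all sufficiently large $n$, there is an instance with at most $n$ resources, costs in $[1,2]$, demands in $\{0,1\}$, and at most five resources per product that has the stated property.*

*(a) Fix $\delta\in(0,1/2)$. The instance has at most $n$ products. For $8\le b\le n^{1/2-\delta}$, it is $(n^{1/2-\delta},\,b/(\ln n)^{5/\delta})$-hard for the Wasserstein and reweighting models.*

*(b) Fix $\delta\in(0,1)$. The instance has at most $n^2$ products. For $8\le b\le n^{1-\delta}$, it is $(n^{1-\delta},\,b/(\ln n)^{5/\delta})$-hard for the reweighting models and the Wasserstein models of order one.*

*(c) Fix $b\ge8$ and $K>0$. The instance has at most $n$ products and is $((\ln n)^K,\,b/144000)$-hard for the Wasserstein and reweighting models.*

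*Proof.* Apply Theorem 4.4. For (a), use Lemma 4.5(a) with $W=\sqrt{n/17}$. For (b), use it with $W=n/4$ and parameter $\delta/2$, and delete the dedicated resources. In both cases $m/2$ exceeds the stated range of $N$ and $b$, and $bk/(64V)\ge b/(1280(\ln n)^{4/\delta})\ge b/(\ln n)^{5/\delta}$ for large $n$. For (c), use Lemma 4.5(b) with $W=\sqrt{n/17}$ and exponent $K+1$. □

**Remark 1.** (Size of the gap). Take $b=(\ln n)^{5/\delta}$ in (a). With $n^{1/2-\delta}$ observations, every robust solution is very likely to cost at least twice the optimum. On the same instance, Theorem 3.1 gives expected cost within one percent of the optimum from $O((\ln n)^{1+5/\delta})$ observations. The regret in (a) and (b) is within a polylogarithmic factor of the bound $b-1$ guaranteed by buying nothing.

**Remark 2.** (Tuning). One event covers all radii, orders, and weights. The lower bounds therefore remain valid when these parameters are chosen by cross-validation, or with knowledge of $\mu$.

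## 5. A converse for a fixed penalty

The polynomial bounds in Theorem 4.6 give constant regret only when $b$ grows with $n$. We now show that removing this growth, while keeping a bounded number of resources per product, would require constant-query locally decodable codes of polynomial length. We know of no such codes.

**Definition 5.1.** (Smooth code). A *$q$-smooth code* is a map $\{0,1\}^m\to\{0,1\}^L$, not necessarily linear, with a randomized decoder for each input bit. The decoder selects at most $q$ positions in advance and selects no position with probability greater than $q/L$. On every codeword, it returns the input bit with probability at least $1/2+1/q$.

Such a code is locally decodable, since corrupting a fraction $1/(2q^2)$ of the positions changes the success probability by at most $1/(2q)$. Katz and Trevisan (2000) proved that $m=O(L^{1-1/q})$ for each fixed $q\ge2$.

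The argument follows the plan of Briët et al. (2019). The step specific to networks is that a maximum flow can be estimated from a bounded number of questions about the capacities. We obtain it by simulating a local algorithm, as in Parnas and Ron (2007). Let $X=\{x\ge0:\|x\|\le1\}$.

**Lemma 5.2.** *For every $\Delta\ge1$ and $\alpha\in(0,1)$ there is $q_0$ with the following property. Suppose that $|U(v)|\le\Delta$ for all $v$, and fix $\xi$ with $\|\xi\|\le1/\alpha$. There is a randomized procedure that selects at most $q_0$ pairs $(u,t)$ with $t>0$, independently of $x$, learns whether $x_u\ge t$ for each pair, and returns $Y\in[0,1]$ with*

$$\mathbb E|Y-F(x,\xi)|\le\alpha\qquad\text{for all }x\in X.$$

*For every resource $u$ and interval $I$, the expected number of selected pairs in $\{u\}\times I$ is at most $q_0$ times the length of $I$.*

*Proof.* If $\|\xi\|\le\alpha$, return zero. Otherwise let $d_u$ be the total demand that $u$ can serve, and discard products with $\xi_v=0$ and resources with $d_u=0$. Then $\alpha\le\sum_ud_u\le\Delta/\alpha$. Put $\rho_u=\min\{x_u,d_u\}/d_u$.

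First, we express the flow as the value of a game. The minimizer chooses $\varphi\in[0,1]^U$. The maximizer chooses a probability vector $f_v$ on $U(v)$ for each product $v$. By linear programming duality, $F(x,\xi)$ is the value of the game with payoff

$$H(\varphi,f)=\sum_ud_u\big[\rho_u\varphi_u+(1-\varphi_u)l_u\big],\qquad l_u=\sum_{v:\,u\in U(v)}\frac{\xi_v}{d_u}f_{vu}.$$

Start from $\varphi=0$ and uniform $f_v$. Run $T$ simultaneous projected gradient steps,

$$\varphi_u\leftarrow\Pi_{[0,1]}\Big(\varphi_u-\frac{\rho_u-l_u}{\sqrt T}\Big),\qquad f_v\leftarrow\Pi_{\rm simplex}\Big(f_v+\frac{(1-\varphi_u)_{u\in U(v)}}{\sqrt T}\Big).$$

On a convex set of diameter $D$, with gradients of Euclidean norm at most $G$, these steps have average regret at most $(D^2+G^2)/(2\sqrt T)$ (Zinkevich, 2003). Apply this bound to each resource with weight $d_u$ and to each product with weight $\xi_v$. It follows that the average payoff differs from $F(x,\xi)$ by at most $2\Delta\|\xi\|/\sqrt T$. Fix $T=T(\Delta,\alpha)$ so that this is at most $\alpha/2$.

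Second, we estimate the iterates recursively. Replace each $\rho_u$ by the average of $K$ indicators $\mathbf 1\{x_u\ge t\}$, with $t$ uniform on $(0,d_u]$. Replace each $l_u$ by the average of estimates of $f_{vu}$ at $K$ products drawn with probabilities $\xi_v/d_u$.

Let $e_i$ be the largest expected error of an estimated $\varphi_u$ or $f_v$ after $i$ steps. Projections are nonexpansive, so $e_0=0$ and $e_{i+1}\le C_\Delta(e_i+K^{-1/2})$, where $C_\Delta$ depends only on $\Delta$. For fixed $T$, all errors thus tend to zero as $K\to\infty$, uniformly over networks and capacities.

To estimate the average payoff, draw a step uniformly and a resource with probability proportional to $d_u$. Estimate the corresponding bracket in $H$ and multiply by $\sum_ud_u$. Average $K$ independent repetitions and truncate the result to $[0,1]$. A sufficiently large $K=K(\Delta,\alpha)$ gives the required accuracy.

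Third, we count the questions. None of the selections depends on $x$, and the recursion has bounded depth and branching. Initially, resource $u$ is visited at most $Kd_u/\alpha$ times in expectation. If each resource $u$ receives $O(d_u)$ expected visits, the products sampled from these visits receive $O(\xi_v)$ expected visits, because $|U(v)|\le\Delta$. These in turn cause $O(d_u)$ expected visits to each resource.

Each visit to $u$ asks a bounded number of questions, with thresholds of density $1/d_u$. All constants depend only on $\Delta$ and $\alpha$, which proves the last assertion. □

We also use a theorem of Mendelson and Vershynin (2003). A set $\mathcal W\subseteq[0,1]^N$ *$t$-shatters* a set $I$ of coordinates if there are levels $h_i$ such that, for every $a\in\{0,1\}^I$, some $w\in\mathcal W$ has $w_i\le h_i$ when $a_i=0$ and $w_i\ge h_i+t$ when $a_i=1$. There are absolute constants $c_1,c_2>0$ such that, for $0<r<1$, $\mathcal W$ is covered by $(2/r)^{c_1m}$ balls of radius $r$ in the normalized Euclidean norm. Here $m$ is the largest size of a $c_2r$-shattered set.

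**Theorem 5.3.** *Fix $b\ge2$, $\varepsilon\in(0,1)$, and $\Delta\ge1$. There is an integer $q\ge2$ with the following property. Consider a network with $n$ resources and at most $\Delta$ resources per product. Suppose that, for some $\mu$, with probability at least $\varepsilon$ some SAA solution based on $N$ observations has relative regret at least $\varepsilon$. Then there is a $q$-smooth code with at least $N/q$ input bits and length at most $qn$. In particular, $N=O(n^{1-1/q})$.*

*Proof.* Put $\alpha=\varepsilon^3/(128b)$. We may assume that $N\ge\alpha^{-2}$, since otherwise a one-bit code suffices.

First, we find demands on which the flow fluctuates. Scale demand so that $C^*=\varepsilon/2$. By Markov's inequality, $\hat C_0(x^*)\le1$ except with probability $\varepsilon/2$. On this event, $x^*$ and all SAA solutions belong to $X$. Since $\Psi=c^\top x+b\|\xi\|-bF$, a solution with regret at least $\varepsilon C^*$ then forces

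$$\sup_{x\in X}\big|\mathbb E_\nu F(x,\xi)-\mathbb E_\mu F(x,\xi)\big|\ge\frac{\varepsilon^2}{4b}.$$

This happens with probability at least $\varepsilon/2$. Symmetrization with independent uniform signs $\sigma_i$ gives

$$\mathbb E\sup_{x\in X}\Big|\frac1N\sum_i\sigma_iF(x,\hat\xi^i)\Big|\ge8\alpha.\tag{9}$$

Replace every observation of total demand greater than $1/\alpha$ by zero. Since $0\le F\le1$ on $X$ and $\mathbb E\|\xi\|\le1$, this lowers the left side by at most $\alpha$. Hence there are fixed $\xi^1,\ldots,\xi^N$, each of total demand at most $1/\alpha$, for which the expectation over the signs in (9) is at least $7\alpha$.

Second, we encode the capacities as words. Let $d_u^i$ be the demand in $\xi^i$ that $u$ can serve, and let $t_u$ be the $\lceil\alpha N\rceil$th largest of these numbers. Then

$$\sum_ut_u\le\frac1{\alpha N}\sum_{i,u}d_u^i\le\frac\Delta{\alpha^2}.$$

Truncating each $x_u$ at $t_u$ changes $F(x,\xi^i)$ by at most $\sum_ux_u\mathbf 1\{d_u^i>t_u\}$. The average of this quantity over $i$ is at most $\alpha$. Rounding down to multiples of $\alpha/n$ changes each flow by at most another $\alpha$.

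The set $X'$ of resulting vectors therefore gives a value of at least $5\alpha$ in (9). Encode $x\in X'$ by the bits $\mathbf 1\{x_u\ge l\alpha/n\}$ for integers $1\le l\le nt_u/\alpha$, padded to length $L=\lceil\Delta n/\alpha^3\rceil$.

Third, we construct the decoders. Let $Y_i$ be the estimate of Lemma 5.2 for $\xi^i$. Each of its questions is answered by one bit of the word or is known to have a negative answer. It reads any given bit with probability at most $q_0\alpha/n$.

The vectors $(\mathbb EY_i)_{i\le N}$, for $x\in X'$, form a set $\mathcal W\subseteq[0,1]^N$ whose signed average in the sense of (9) is at least $4\alpha$. Cover $\mathcal W$ with radius $2\alpha$, taking the centers in $[0,1]^N$. The maximal inequality for finitely many sign sums gives

$$4\alpha\le2\alpha+\sqrt{\frac{2(\ln2+c_1m\ln(1/\alpha))}N}.$$

Thus $\mathcal W$ $t$-shatters a set $I$ of size $m\ge\alpha^2N/(c_1\ln(1/\alpha))$, where $t=2c_2\alpha$.

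Encode $a\in\{0,1\}^I$ by the word of a vector that realizes $a$. Decoder $i$ computes $Y_i$ and returns one with probability $(1+Y_i-h_i-t/2)/2$. This number lies in $[0,1]$, and the decoder is correct with probability at least $1/2+t/4$. Taking $q$ large in terms of $b$, $\varepsilon$, and $\Delta$ gives the code. The last assertion follows from the bound of Katz and Trevisan. □

## 6. Conclusions

For newsvendor networks with capacity costs in $[1,2]$, the sample size needed for small relative regret $\varepsilon$ has order $b\log n/\varepsilon^2$, and a rule based on minimum cuts attains it. With a polylogarithmic penalty, SAA and the robust models of Definition 2.2 can need polynomially many observations. The reason is the feature that gives the single-product Wasserstein model its closed form. The ambiguity set acts as a shift of demand, and on our networks this shift leaves the overfitted capacities unchanged.

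These are asymptotic worst-case results about exact optimal solutions. They do not predict performance on a typical network. Regret is measured against total cost, including the cost of capacity, and the Wasserstein ground norm has the same exponent as the order. Other ground metrics need not reduce to a shift, and it is open whether one of them attains the rate of Theorem 3.1.

For a fixed penalty $b\ge8$, a sufficiently small fixed regret, and at most five resources per product, the worst-case sample size of SAA exceeds every power of $\log n$ and is at most $O(n^{1-1/q})$ for some constant $q$. A polynomial lower bound in this range would give constant-query locally decodable codes of polynomial length.

## References

Babai, L., Fortnow, L., Levin, L. A., & Szegedy, M. (1991). Checking computations in polylogarithmic time. *Proceedings of STOC*, 21–31.

Ben-Tal, A., den Hertog, D., De Waegenaere, A., Melenberg, B., & Rennen, G. (2013). Robust solutions of optimization problems affected by uncertain probabilities. *Management Science*, *59*(2), 341–357.

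Besbes, O., & Mouchtaki, O. (2023). How big should your data really be? Data-driven newsvendor: Learning one sample at a time. *Management Science*, *69*(10), 5848–5865.

Briët, J., Dvir, Z., & Gopi, S. (2019). Outlaw distributions and locally decodable codes. *Theory of Computing*, *15*(12), 1–24.

Burla, T., & Livni, R. (2026). All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. *arXiv:2602.08350*.

Carr, R. D., & Konjevod, G. (2005). Polyhedral combinatorics. In *Tutorials on emerging methodologies and applications in operations research*. Springer.

Cesa-Bianchi, N., Mansour, Y., & Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*, *66*, 321–352.

Charikar, M., Chekuri, C., & Pál, M. (2005). Sampling bounds for stochastic optimization. *Proceedings of APPROX-RANDOM*, 257–269.

Cheung, W. C., & Simchi-Levi, D. (2019). Sampling-based approximation schemes for capacitated stochastic inventory control models. *Mathematics of Operations Research*, *44*(2), 668–692.

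Efremenko, K. (2012). 3-query locally decodable codes of subexponential length. *SIAM Journal on Computing*, *41*(6), 1694–1703.

Esfahani, P. M., & Kuhn, D. (2018). Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations. *Mathematical Programming*, *171*, 115–166.

Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: The dimension strikes back. *Advances in Neural Information Processing Systems*, *29*.

Fine, C. H., & Freund, R. M. (1990). Optimal investment in product-flexible manufacturing capacity. *Management Science*, *36*(4), 449–466.

Gao, R., & Kleywegt, A. J. (2023). Distributionally robust stochastic optimization with Wasserstein distance. *Mathematics of Operations Research*, *48*(2), 603–655.

Grolmusz, V. (2000). Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs. *Combinatorica*, *20*(1), 71–86.

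Hanasusanto, G. A., & Kuhn, D. (2018). Conic programming reformulations of two-stage distributionally robust linear programs over Wasserstein balls. *Operations Research*, *66*(3), 849–869.

Jordan, W. C., & Graves, S. C. (1995). Principles on the benefits of manufacturing process flexibility. *Management Science*, *41*(4), 577–594.

Katz, J., & Trevisan, L. (2000). On the efficiency of local decoding procedures for error-correcting codes. *Proceedings of STOC*, 80–86.

Lee, S., Kim, H., & Moon, I. (2021). A data-driven distributionally robust newsvendor model with a Wasserstein ambiguity set. *Journal of the Operational Research Society*, *72*(8), 1879–1897.

Levi, R., Roundy, R. O., & Shmoys, D. B. (2007). Provably near-optimal sampling-based policies for stochastic inventory control models. *Mathematics of Operations Research*, *32*(4), 821–839.

Mendelson, S., & Vershynin, R. (2003). Entropy and the combinatorial dimension. *Inventiones Mathematicae*, *152*, 37–55.

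Nemirovski, A., Juditsky, A., Lan, G., & Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, *19*(4), 1574–1609.

Parnas, M., & Ron, D. (2007). Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. *Theoretical Computer Science*, *381*, 183–196.

Shalev-Shwartz, S., Shamir, O., Srebro, N., & Sridharan, K. (2010). Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, *11*, 2635–2670.

Swamy, C., & Shmoys, D. B. (2012). Sampling-based approximation algorithms for multistage stochastic optimization. *SIAM Journal on Computing*, *41*(4), 975–1004.

Van Mieghem, J. A., & Rudi, N. (2002). Newsvendor networks: Inventory management and capacity investment with discretionary activities. *Manufacturing & Service Operations Management*, *4*(4), 313–335.

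Xie, W. (2020). Tractable reformulations of two-stage distributionally robust linear programs over the type-∞ Wasserstein ball. *Operations Research Letters*, *48*(4), 513–523.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *Proceedings of ICML*, 928–936.
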